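\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\def\R{\mathbb{R}}\def\I{\mathbb{I}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\cB{\mathcal{B}}\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}\def\cH{\mathcal{H}}\def\cV{\mathcal{V}}\def\cU{\mathcal{U}}
\def\eps{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{The cost of a single trial in the hybrid zero-inflated model\\ with Gaussian covariates of growing dimension}
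\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the hybrid model of Zheng, Li, Jiang and Dong, a binomial logistic regression holds on an unknown region, and the outcome is zero elsewhere. Their estimator of the coefficient needs two trials per site, although one trial suffices for identification. We determine how much accuracy is lost with one trial. We take $n$ sites, $d$ standard Gaussian covariates, a coefficient in the unit ball, and a region of probability at least $1/4$ that satisfies their boundary condition with a fixed constant $C\ge10$. Two trials give error $O(\sqrt{d/n})$. With one trial and $2\le d\le\log n$, the minimax error is $\exp\{-\Theta(d\log(1+n^{1/d}/\sqrt d))\}$. At $d\sim\kappa\log n/\log\log n$ it equals $n^{-(1/2-\kappa/4)_++o(1)}$. For a small fixed accuracy $\eps$ and $d\to\infty$, the number of sites needed is $d^{\Theta(\log(1/\eps))}$. Uniformly consistent estimation is possible if and only if $\log d=o(\log n)$. The lower bounds apply to all estimators, regardless of computing time.
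\end{abstract}

\section{Introduction}\label{sec:intro}

Many ecological surveys visit each site once and record only whether a species was seen. A zero may then mean that the site is unsuitable, or that it is suitable and the trial failed. \citet{zheng} describe the two kinds of zeros by the hybrid model
\begin{equation}\label{eq:model}
mY\mid X\sim\mathrm{Bin}\bigl(m,\ \sigma(X^\top\theta^*)\,\I_{S^*}(X)\bigr),
\end{equation}
where $\sigma$ is the logistic function and $S^*\subseteq\R^d$ is an unknown suitability region. For fixed $d$, their Theorem~1 estimates $\theta^*$ at the parametric rate from the positive outcomes. It rests on their Assumption~1, that $m\ge2$, because their objective function vanishes when $m=1$.

This assumption looks removable. Their identifiability result, Proposition~1, also holds for $m=1$. Moreover, their Assumption~7(a) says that few sites lie near the boundary of $S^*$, so one might locate the interior of $S^*$ and fit a logistic regression there. We show that a rate of $n^{-1/2+o(1)}$ is indeed attainable when $d=o(\log n/\log\log n)$. Beyond that point the best possible rate deteriorates quickly, and no polynomial rate is left once $d$ reaches $2\log n/\log\log n$. Table~\ref{tab:rates} summarizes the results.

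\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Number of covariates & Minimax error with $m=1$ & Result\\
\midrule
$d=(\kappa+o(1))\log n/\log\log n$ & $n^{-(1/2-\kappa/4)_++o(1)}$ & Theorem~\ref{thm:low}\\
$2\le d\le\log n$ & $\exp\{-\Theta(d\log(1+n^{1/d}/\sqrt d))\}$ & Theorem~\ref{thm:low}\\
$\log n\le d\le\exp\{(\log n)^{o(1)}\}$ & $\exp\{-(\log n)^{1/2+o(1)}\}$ & Corollary~\ref{cor:all}\\
$d=n^{a+o(1)}$, $a>0$ small and fixed & $\exp\{-\Theta(1/a)\}$ & Corollary~\ref{cor:all}\\
\bottomrule
\end{tabular}
\caption{Rates under Assumptions~\ref{ass:design} and~\ref{ass:region}. With $m\ge2$, the error is $O(\sqrt{d/n})$ in every row.}
\label{tab:rates}
\end{table}

\subsection{Related work}

Zero-inflated regression \citep{hall} and occupancy models \citep{mackenzie} treat suitability as random. Their single-visit versions obtain identification from a parametric form for the probability of suitability \citep{lele,tomo}. In~\eqref{eq:model} there is no such form. The information comes from the fact that this probability is zero or one.

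The closest high-dimensional results concern estimation under an unknown truncation set. Building on \citet{kos}, \citet{ktz} estimate a Gaussian mean from $d^{\mathrm{poly}(1/\eps)}$ samples when the set has bounded Gaussian surface area. Their information-theoretic lower bound uses sets with surface area $O(d)$. \citet{lmz} treat exponential families, and \citet{dkpz} prove lower bounds for statistical query algorithms. These papers study a different sampling model. Surface area also controls only infinitesimal boundary layers, while Assumption~7(a) controls layers of every width. \citet{bk} find the minimax $L^2$ rate for learning Lipschitz functions under the Gaussian measure. For our problem we need approximations that fail with exponentially small probability, which $L^2$ bounds do not provide. We know of no earlier minimax analysis of~\eqref{eq:model} in growing dimension.

Several of our tools come from earlier work. The estimator is a minimum distance estimator in the manner of \citet{yatracos}. The first lower bound uses moment matching \citep{lns}, which \citet{cdrv} applied to one-sided contamination, and random caps reminiscent of \citet{nazarov}. The second lets a random polynomial imitate independent thinning. That device appears in \citet{dlns} and \citet[Section~7]{ptf} for polynomial threshold sets, and our task is to control all boundary layers of the resulting region. Finally, we decompose Gaussian polynomials into nearly Gaussian ones. This decomposition is due to \citet{ds}; see also \citet{hmp} and \citet{jones}, and \citet{dmn} for its use with correlated pairs. We include a proof of the version we need.

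\subsection{Contributions}

Under Assumptions~\ref{ass:design} and~\ref{ass:region} below, we obtain the following.
\begin{itemize}
\item For $2\le d\le\log n$, we determine the logarithm of the single-trial minimax error up to constant factors, and we find the exact polynomial exponent. The lower bound hides a change in $\theta^*$ behind a Poisson process of perforated caps.
\item For small fixed $\eps$ and $d\to\infty$, we show that $d^{\Theta(\log(1/\eps))}$ sites are necessary and sufficient with one trial. With two trials, $O(d/\eps^2)$ sites suffice.
\item For the latter upper bound, we prove that a bounded Lipschitz function on Gaussian space is close to a function of boundedly many polynomials of degree $k$, outside a set of probability $e^{-\Omega(k)}$.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:method} sets up the problem and constructs inner approximations of the region. Section~\ref{sec:est} turns them into an estimator. Section~\ref{sec:theory} states the minimax rates, and Section~\ref{sec:disc} discusses what remains open. The appendices contain the proofs.

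\subsection{Notations}

We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the standard normal distribution function, and $\nu$ for the uniform probability on a sphere. The Euclidean norm is $\|\cdot\|$, and $\partial_hS$ is the set of points within distance $h$ of the boundary $\partial S$. We put $\sigma_\theta(x)=\sigma(x^\top\theta)$ and $F_{\theta,S}=\sigma_\theta\I_S$. Positive constants $c$ and $A$ may change between occurrences and depend only on the constant $C$ in Assumption~\ref{ass:region}. Constants $A_k$ may also depend on $k$.

\section{Methodology}\label{sec:method}

We observe $n$ independent copies $(X_i,Y_i)$ from~\eqref{eq:model}, each with $m$ trials. The following assumptions are in force throughout.

\begin{assumption}\label{ass:design}
The covariate has law $\gamma$ on $\R^d$, and $\|\theta^*\|\le1$.
\end{assumption}

\begin{assumption}\label{ass:region}
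For a fixed $C\ge10$, the region $S^*$ belongs to the class $\cS_d$ of Borel sets $S$ with
\[
\gamma(S)\ge1/4,\qquad \gamma(\partial_hS)\le Ch\quad\text{for all }h\in(0,1].
\]
\end{assumption}

\noindent
Gaussian covariates are used in the simulations of \citet{zheng}, and the second inequality is their Assumption~7(a). It holds automatically for $h\ge1/10$.

\begin{definition}
The minimax error with $m$ trials is
\[
R_m(n,d):=\inf_{\hat\theta}\ \sup_{\|\theta^*\|\le1,\ S^*\in\cS_d}\E\|\hat\theta-\theta^*\|,
\]
where the infimum runs over all estimators, possibly randomized.
\end{definition}

\noindent
This quantity is nonincreasing in $n$. It is nondecreasing in $d$, as the embedding $(\theta,S)\mapsto((\theta,0),S\times\R)$ shows. The following benchmark is a growing-dimension counterpart of Theorem~1 of \citet{zheng}. Its proof does not use the boundary condition.

\begin{proposition}\label{prop:two}
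For all $m\ge2$ and all $n,d$, we have $R_m(n,d)\le A\sqrt{d/n}$.
\end{proposition}

\subsection{Inner families}

With one trial we cannot discard all zeros, and we must find a part of the covariate space that contains almost no structural zeros. The two possible errors have different costs. Omitting a fixed small fraction of $S^*$ affects only constants. Including unsuitable sites biases the estimate.

\begin{definition}\label{def:inner}
A class $\cB$ of Borel sets is an \emph{inner family with leakage $\xi$} if every $S\in\cS_d$ admits $B\in\cB$ with
\[
\gamma(B\setminus S)\le\xi,\qquad\gamma(S\setminus B)\le\xi+10^{-3}.
\]
\end{definition}

\noindent
Our first family thresholds a polynomial on each of finitely many spherical shells.

\begin{proposition}\label{prop:sphere}
For $d\ge2$ and $k\ge1$, there is an inner family with leakage $A\exp(-c\sqrt{k+k^2/d})$ and VC dimension at most $A\binom{d+k}{d}$.
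\end{proposition}

\subsection{Functions of low-degree polynomials}

When $d$ is much larger than $k$, Proposition~\ref{prop:sphere} gives leakage $e^{-c\sqrt k}$ with about $d^k$ parameters. The same order of complexity can achieve leakage $e^{-ck}$, by the following result.

\begin{proposition}\label{prop:lip}
For every integer $k\ge1$ and every $L>0$, there is an integer $r=r(k,L)$ with the following property. For every $d$ and every $L$-Lipschitz $f:\R^d\to[0,1]$, there are polynomials $G_1,\dots,G_r$ on $\R^d$ of degree at most $k$, and a polynomial $P$ on $\R^r$ of degree at most $r$, such that
\[
\gamma\bigl\{|f-P(G_1,\dots,G_r)|\ge1/2\bigr\}\le10\exp\{-k/(200L^2)\}.
\]
\end{proposition}

\begin{proposition}\label{prop:composite}
For all $d,k\ge1$, there is an inner family with leakage $Ae^{-ck}$ and VC dimension at most $A_kd^k$.
\end{proposition}

\begin{remark}
The composite $P(G_1,\dots,G_r)$ may have degree far above $k$. Only the inner polynomials have a number of coefficients that grows with $d$.
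\end{remark}

\section{Estimation}\label{sec:est}

Let $m=1$, so that $\E[Y\mid X]=F_{\theta^*,S^*}(X)$. Given an inner family $\cB$, let $\cT$ consist of the sets $B\setminus B'$ and $B\cap B'\cap H$, where $B,B'\in\cB$ and $H$ is a halfspace. Algorithm~\ref{alg:main} matches the observed and predicted numbers of successes on these sets.

\begin{algorithm}[h]
\caption{Single-trial estimator}\label{alg:main}
\KwIn{$\{(X_i,Y_i)\}_{i=1}^n$, an inner family $\cB$}
$D_n(\theta,S)\leftarrow\sup_{E\in\cT}\bigl|n^{-1}\sum_iY_i\I_E(X_i)-\int_EF_{\theta,S}\,d\gamma\bigr|$\;
Choose $(\hat\theta,\hat S)$ that minimizes $D_n$ to within $1/n$ over $\|\theta\|\le1$, $S\in\cS_d$\;
\KwOut{$\hat\theta$}
\end{algorithm}

\noindent
For measurability, we take the supremum over a countable subclass of $\cT$ that is dense in $L^1(\gamma)$. Likewise, we minimize over countably many pairs whose functions $F_{\theta,S}$ are dense. The first restriction leaves population discrepancies unchanged, and the second leaves the infimum of $D_n$ unchanged.

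\begin{proposition}\label{prop:risk}
If $\cB$ has leakage $\xi$ and VC dimension $V$, then Algorithm~\ref{alg:main} satisfies
\[
\E\|\hat\theta-\theta^*\|\le A\Bigl(\xi+\sqrt{(V+d)/n}\Bigr).
\]
\end{proposition}

\section{Theoretical results}\label{sec:theory}

\subsection{At most logarithmically many covariates}

The rate is governed by
\[
q:=\frac{n^{1/d}}{\sqrt d},\qquad\Psi:=d\log(1+q).
\]
Up to a factor $e^{O(d)}$, the number $q^d$ is the expected number of sites within unit distance of a typical site.

\begin{theorem}\label{thm:low}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:region} hold and $2\le d\le\log n$.
\begin{enumerate}
\item[(i)] For all sufficiently large $n$, uniformly in $d$,
\[
e^{-A\Psi}\le R_1(n,d)\le e^{-c\Psi}.
\]
\item[(ii)] If $q\to\infty$, then $R_1(n,d)=\exp\{-(1/2+o(1))\Psi\}$.
\end{enumerate}
In particular, if $d=(\kappa+o(1))\log n/\log\log n$ with $\kappa\in[0,\infty)$, then
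\[
R_1(n,d)=n^{-(1/2-\kappa/4)_++o(1)}.
\]
\end{theorem}

\begin{remark}
Neighbouring sites play the part of repeated trials. In (ii), the error is roughly the inverse square root of the number of neighbours. For $\kappa>2$ a typical site has no neighbour within unit distance. The error still tends to zero, at the rate $\exp\{-\Theta(\sqrt d\,n^{1/d})\}$.
\end{remark}

\subsection{Polynomially many covariates}

Let $N(d,\eps):=\min\{n:R_1(n,d)\le\eps\}$ be the number of sites needed for accuracy $\eps$.

\begin{theorem}\label{thm:high}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:region} hold, and fix an integer $k\ge1$.
\begin{enumerate}
\item[(i)] For all $n$ and $d$, we have $R_1(n,d)\le Ae^{-ck}+A_k\sqrt{d^k/n}$.
\item[(ii)] If $n^2/d^k\to0$, then $\liminf R_1(n,d)\ge e^{-Ak}$.
\end{enumerate}
Consequently, for every sufficiently small fixed $\eps>0$,
\[
c\log\frac1\eps\le\liminf_{d\to\infty}\frac{\log N(d,\eps)}{\log d}
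\le\limsup_{d\to\infty}\frac{\log N(d,\eps)}{\log d}\le A\log\frac1\eps.
\]
\end{theorem}

\begin{corollary}\label{cor:all}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:region} hold, and let $n\to\infty$ with $d=d_n$.
\begin{enumerate}
\item[(i)] $R_1(n,d)\to0$ if and only if $\log d=o(\log n)$.
\item[(ii)] If $d=n^{a+o(1)}$ with $0<a\le1/2$, then $e^{-A/a}\le\liminf R_1(n,d)\le\limsup R_1(n,d)\le Ae^{-c/a}$.
\item[(iii)] If $\log n\le d\le\exp\{(\log n)^{o(1)}\}$, then $R_1(n,d)=\exp\{-(\log n)^{1/2+o(1)}\}$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

The requirement $m\ge2$ in \citet{zheng} comes from their likelihood, but our lower bounds show that in growing dimension no other method can dispense with it at a comparable rate. Under our assumptions, with $\log n$ covariates, two trials at each of $n/2$ sites give error $O(\sqrt{\log n/n})$. The same number of trials spread over $n$ sites gives minimax error $\exp\{-\Theta(\sqrt{\log n})\}$. These statements concern the worst region in $\cS_d$. For a known class of regions with small VC dimension, the class itself serves as an inner family with no leakage, and the argument of Proposition~\ref{prop:risk} gives a parametric rate.

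Two questions remain. First, when $d/\log n\to\infty$ and $d=n^{o(1)}$, we have not determined $\log(1/R_1)$ up to constants. The two ends of this range suggest the order $\min\{\sqrt{\log n},\ \log n/\log d\}$. Our proof of Proposition~\ref{prop:lip} gives no bound on $r(k,L)$, so it cannot settle this. Second, Algorithm~\ref{alg:main} uses the covariate law and the constant $C$, and we make no claim that it can be computed efficiently.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.08812(2026)]{ptf} A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
\bibitem[Bizeul and Klartag(2025)]{bk} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem[Carpentier et al.(2021)]{cdrv} A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 2021.
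\bibitem[Davies(1992)]{davies} E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.} 58, 1992.
\bibitem[De and Servedio(2014)]{ds} A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
\bibitem[De et al.(2017)]{dmn} A. De, E. Mossel and J. Neeman. Noise stability is computable and approximately low-dimensional. \emph{CCC}, 2017.
\bibitem[De et al.(2024)]{dlns} A. De, H. Li, S. Nadimpalli and R. Servedio. Detecting low-degree truncation. \emph{STOC}, 2024.
\bibitem[Diakonikolas et al.(2024)]{dkpz} I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. arXiv:2403.02300, 2024.
\bibitem[Hall(2000)]{hall} D. B. Hall. Zero-inflated Poisson and binomial regression with random effects: a case study. \emph{Biometrics} 56, 2000.
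\bibitem[Herry et al.(2024)]{hmp} R. Herry, D. Malicet and G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749, 2024.
\bibitem[Jones(2026)]{jones} C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.
\bibitem[Klivans et al.(2008)]{kos} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem[Kontonis et al.(2019)]{ktz} V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. \emph{FOCS}, 2019.
\bibitem[Last and Penrose(2017)]{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Lee et al.(2024)]{lmz} J. H. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. arXiv:2410.01656, 2024.
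\bibitem[Lele et al.(2012)]{lele} S. R. Lele, M. Moreno and E. Bayne. Dealing with detection error in site occupancy surveys: what can we do with a single survey? \emph{J. Plant Ecol.} 5, 2012.
\bibitem[Lepski et al.(1999)]{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem[MacKenzie et al.(2002)]{mackenzie} D. I. MacKenzie et al. Estimating site occupancy rates when detection probabilities are less than one. \emph{Ecology} 83, 2002.
\bibitem[Nazarov(2003)]{nazarov} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.
\bibitem[Nualart and Peccati(2005)]{np} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 2005.
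\bibitem[Peccati and Tudor(2005)]{pt} G. Peccati and C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es XXXVIII}, 2005.
\bibitem[Pisier(1986)]{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem[Tomo et al.(2026)]{tomo} Y. Tomo, S. Eguchi and D. Yoneoka. Revisiting zero-inflated logistic regression. arXiv:2604.20322, 2026.
\bibitem[van der Vaart and Wellner(1996)]{vw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Warren(1968)]{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem[Yatracos(1985)]{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
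\bibitem[Zheng et al.(2026)]{zheng} Y. Zheng, Q. Li, B. Jiang and P. Dong. A hybrid model for zero-inflated proportion data. arXiv:2611.09432, 2026.
\end{thebibliography}

\appendix
\section{Proofs of propositions}

We begin with three facts that are used more than once.

First, let $W$ be a $[0,1]$-valued function of an observation, and let $\cT$ have VC dimension at most $V\ge1$. The standard entropy bound \citep[Sections~2.6 and~2.14]{vw} gives
\begin{equation}\label{eq:vc}
\E\sup_{E\in\cT}\Bigl|\frac1n\sum_iW_i\I_E(X_i)-\E[W\I_E(X)]\Bigr|\le A\sqrt{V/n}.
\end{equation}
A fixed Boolean combination of VC classes has dimension at most a constant times the sum of their dimensions.

Second, if $\gamma(E)\ge1/6$ and $\|\theta\|,\|\theta'\|\le1$, then
\begin{equation}\label{eq:sep}
\int_E|\sigma_\theta-\sigma_{\theta'}|\,d\gamma\ge c\|\theta-\theta'\|.
\end{equation}
Indeed, each of $\{|x^\top\theta|>2\}$ and $\{|x^\top\theta'|>2\}$ has probability at most $0.046$, and $\{|x^\top(\theta-\theta')|<\|\theta-\theta'\|/20\}$ has probability at most $0.04$. The rest of $E$ has probability at least $0.03$, and there the integrand is at least $\sigma'(2)\|\theta-\theta'\|/20$.

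Third, put $\delta=1/(2000C)$ and $S_\delta=S\setminus\partial_\delta S$. A ball that misses $\partial S$ lies entirely inside or outside $S$. Hence every $S\in\cS_d$ satisfies
\begin{equation}\label{eq:core}
\gamma(S\setminus S_\delta)\le1/2000,\qquad\|x-y\|>\delta\quad\text{for }x\in S_\delta,\ y\notin S.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:two}}

Drawing two of the $m$ trials without replacement reduces the problem to $m=2$. Then $W_\theta=\I(Y=1)-\sigma_\theta(X)Y$ has conditional mean $F_{\theta^*,S^*}(\sigma_{\theta^*}-\sigma_\theta)$. Let $\hat\theta$ minimize $\sup_H|n^{-1}\sum_iW_{\theta,i}\I_H(X_i)|$ over the unit ball, where $H$ ranges over halfspaces. Let $D$ be the supremum over $\theta$ and $H$ of the deviation of these averages from their means. Since $\sigma_\theta=\int_0^1\I(\sigma_\theta>t)\,dt$, inequality~\eqref{eq:vc} for intersections of two halfspaces gives $\E D\le A\sqrt{d/n}$.

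The means vanish at $\theta^*$, so at $\hat\theta$ they are at most $2D$ in absolute value. Using the two halfspaces on which $\sigma_{\theta^*}-\sigma_{\hat\theta}$ has constant sign, we get
\[
\int_{S^*}\sigma_{\theta^*}|\sigma_{\theta^*}-\sigma_{\hat\theta}|\,d\gamma\le4D.
\]
Now apply~\eqref{eq:sep} to $E=S^*\cap\{|x^\top\theta^*|\le2\}$.\qed

\subsection{Proof of Proposition~\ref{prop:sphere}}

Since $\E(\|X\|-\sqrt d)^2\le2$, the radius $\|X\|$ lies in $(\sqrt d-64,\sqrt d+64)\cap(0,\infty)$ except with probability $1/2000$. Partition this interval into $J\le A$ intervals $I_j$ of length at most $\delta/2$. Let $\cB$ consist of the sets
\[
B=\bigcup_{j\le J}\{x:\|x\|\in I_j,\ p_j(x/\|x\|)>1/2\},
\]
where each $p_j$ is a polynomial of degree at most $k$. The shells are disjoint, so the VC dimension is at most $J\binom{d+k}d$.

Fix $S\in\cS_d$ and $j$. Let $E_j$ and $E_j'$ be the closures of the sets of directions of points of the $j$th shell that lie in $S_\delta$ and in $S^c$, respectively. By~\eqref{eq:core}, their geodesic distance is at least $\beta=\delta/(130\sqrt d)$. Let $f$ be the indicator of the $\beta/2$-neighbourhood of $E_j$.

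The Davies--Gaffney inequality \citep{davies} states that the heat semigroup of the sphere satisfies $\|\I_Ue^{t\Delta}\I_V\|_{L^2\to L^2}\le e^{-\mathrm{dist}(U,V)^2/(4t)}$. Applied to $f$ and $1-f$, with norms taken under $\nu$, it gives
\[
\|e^{t\Delta}f\|_{L^2(E_j')}\le e^{-\beta^2/(16t)},\qquad\|1-e^{t\Delta}f\|_{L^2(E_j)}\le e^{-\beta^2/(16t)}.
\]
Let $p_j$ be the projection of $e^{t\Delta}f$ on the spherical harmonics of degree at most $k$. All higher degrees have eigenvalue at least $\lambda=k(k+d)$, so $\|p_j-e^{t\Delta}f\|_2\le e^{-t\lambda}$. Take $t=\beta/(4\sqrt\lambda)$. By Chebyshev's inequality, both $\nu(E_j'\cap\{p_j>1/2\})$ and $\nu(E_j\cap\{p_j\le1/2\})$ are at most $\xi=16e^{-\beta\sqrt\lambda/2}$.

The radius and direction of $X$ are independent. Therefore $\gamma(B\setminus S)\le\xi$ and $\gamma(S\setminus B)\le\xi+2/2000$.\qed

\subsection{Proof of Proposition~\ref{prop:lip}}

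Put $\xi=\exp\{-k/(200L^2)\}$. If the claim fails, then for each $i$ there is an $L$-Lipschitz $f_i:\R^{d_i}\to[0,1]$ for which $r=i$ does not work. We find one $r$ that works for infinitely many $f_i$, which is a contradiction.

\medskip\noindent\textbf{Step 1: Express $f_i$ through finitely many indecomposable polynomials.}

Fix a free ultrafilter $\cU$ on the positive integers. Consider the Hilbert space of $L^2$-bounded sequences $g=(g_i)$, where $g_i\in L^2(\R^{d_i},\gamma)$, with inner product $\lim_\cU\E[g_ih_i]$ and with null sequences identified with zero. Let $\cW_j$ be the closed subspace of sequences in the $j$th Wiener chaos, and let $\cW_{\le j}=\cW_0\oplus\dots\oplus\cW_j$. Polynomials of degree at most $j$ satisfy the hypercontractive inequality $\|g\|_4\le3^{j/2}\|g\|_2$. Hence multiplication $\cW_{\le a}\times\cW_{\le b}\to\cW_{\le a+b}$ is well defined and continuous.

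For $j\ge1$, let $\cH_j$ be the subspace of $\cW_j$ orthogonal to all products $gh$ with $g\in\cW_a$, $h\in\cW_{j-a}$ and $0<a<j$. Let $\cV_j$ be the closed span of the constants and of the products $G_1\cdots G_p$ with $G_l\in\cH_{j_l}$ and $\sum_lj_l\le j$.

We claim that $\cV_j=\cW_{\le j}$. This is clear for $j=0$. By induction and continuity of multiplication, $\cV_j$ contains $\cW_{\le j-1}$ and all the products $gh$ above. An element of $\cW_{\le j}$ orthogonal to $\cV_j$ therefore lies in $\cH_j\subseteq\cV_j$, and so it is zero. This proves the claim.

Since $\E\|\nabla f_i\|^2\le L^2$, the chaos components of $f_i$ above order $j$ have total squared norm at most $L^2/j$. By the claim and Gram--Schmidt within each $\cH_j$, there are orthonormal elements $G_l=(G_{l,i})\in\cH_{j_l}$, $l=1,\dots,p$, and one polynomial $P$ such that $\mathbf G_i=(G_{1,i},\dots,G_{p,i})$ satisfies
\begin{equation}\label{eq:approx}
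\lim_\cU\|f_i-P(\mathbf G_i)\|_2^2<\xi/400.
\end{equation}

\medskip\noindent\textbf{Step 2: Pass to a Gaussian limit.}

Fix $l$, put $j=j_l$, and write $G_{l,i}=I_j(T_i)$ as the multiple Wiener integral of a symmetric tensor. For $0<a<j$, let $M_i$ be $T_i$ arranged as a $d_i^a\times d_i^{j-a}$ matrix. For tensors $U,V$ of orders $a$ and $j-a$, the product formula gives
\[
\E[I_j(T_i)I_a(U)I_{j-a}(V)]=j!\,\langle T_i,U\otimes V\rangle.
\]
Take $U,V$ to be the leading singular vectors of $M_i$. Since $G_l\in\cH_j$, we obtain $\lim_\cU\|M_i\|_{\rm op}=0$. The $a$th contraction of $T_i$ with itself has norm $\|M_i^\top M_i\|_F\le\|M_i\|_{\rm op}\|M_i\|_F$, which also tends to zero along $\cU$. Pass to a subsequence along which these finitely many norms, the covariances of $\mathbf G_i$, and the error in~\eqref{eq:approx} converge to their limits along $\cU$.

The fourth moment theorem \citep{np,pt} states that a vector of multiple integrals of fixed orders is asymptotically Gaussian if its covariance converges and all these contraction norms tend to zero. Let $X,X'$ be independent with law $\gamma$, and put $X_u=X\cos u+X'\sin u$ with $u=k^{-1/2}$. The variable $G_{l,i}(X_u)$ is a multiple integral in $(X,X')$ with the same contraction norms as $G_{l,i}(X)$. By the theorem and Mehler's formula,
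\[
(\mathbf G_i(X),\mathbf G_i(X_u))\to_{\rm d}(Z,Z').
\]
Here the pairs $(Z_l,Z_l')$ are independent, and each is standard bivariate normal with correlation $\rho_l=(\cos u)^{j_l}$.

\medskip\noindent\textbf{Step 3: Remove the polynomials of degree above $k$.}

We first use the Maurey--Pisier argument \citep{pisier}. For a smooth $L$-Lipschitz $f$,
\[
f(X_u)-f(X)=\int_0^u\langle\nabla f(X_\phi),\dot X_\phi\rangle\,d\phi,
\]
where $X_\phi$ and $\dot X_\phi$ are independent standard Gaussian vectors. Jensen's inequality gives $\E e^{\lambda(f(X_u)-f(X))}\le e^{\lambda^2u^2L^2/2}$, and smoothing extends this bound to $f_i$. Thus $\P(|f_i(X_u)-f_i(X)|>1/10)\le2\xi$. By~\eqref{eq:approx}, for large $i$,
\begin{equation}\label{eq:approx2}
\gamma\{|f_i-P(\mathbf G_i)|\ge1/20\}\le\xi.
\end{equation}
The portmanteau theorem now gives $\P(|P(Z)-P(Z')|>1/5)\le4\xi$.

Call $l$ low if $j_l\le k$, and high otherwise. For high $l$, the inequality $\cos u\le e^{-u^2/2}$ gives $2\rho_l^2\le2/e<1$. We construct a third vector $Z''$, independently across coordinates. For low $l$, put $Z_l''=Z_l$. For high $l$, take independent standard normal variables $Z_l,Z_l'',\zeta_l$ and realize $Z_l'$ as
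\[
Z_l'=\rho_l(Z_l+Z_l'')+\sqrt{1-2\rho_l^2}\,\zeta_l.
\]
Then $(Z'',Z')$ has the same law as $(Z,Z')$, so $\P(|P(Z)-P(Z'')|>2/5)\le8\xi$.

The low coordinates of $Z''$ equal those of $Z$, and its high coordinates are independent of $Z$. By Fubini's theorem there is a fixed value $z$ of the high coordinates with
\[
\P\bigl(|P(Z)-P(Z^{\rm low},z)|>2/5\bigr)\le8\xi.
\]
Another use of the portmanteau theorem gives $\limsup_i\gamma\{|P(\mathbf G_i)-P(\mathbf G_i^{\rm low},z)|\ge9/20\}\le8\xi$. Together with~\eqref{eq:approx2}, this yields
\[
\limsup_i\gamma\{|f_i-P(\mathbf G_i^{\rm low},z)|\ge1/2\}\le9\xi.
\]
Hence any $r\ge\max(p,\deg P)$ works for all large $i$ in the subsequence.\qed

\subsection{Proof of Proposition~\ref{prop:composite}}

Take $r=r(k,1/\delta)$, and let $\cB$ consist of all sets $\{P(G_1,\dots,G_r)<1/2\}$ with degrees as in Proposition~\ref{prop:lip}. For $S\in\cS_d$, apply that proposition to $f(x)=\min\{1,\mathrm{dist}(x,S_\delta)/\delta\}$. By~\eqref{eq:core}, $f=0$ on $S_\delta$ and $f=1$ outside $S$. The leakage is therefore at most $10e^{-k\delta^2/200}$.

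By the sign pattern bound of \citet{warren}, sets defined by one inequality that is polynomial of degree $D$ in $W$ real parameters form a class of VC dimension $O(W\log(2D))$. Here $D\le r+1$ and $W=r\binom{d+k}k+\binom{2r}r\le A_kd^k$.\qed

\subsection{Proof of Proposition~\ref{prop:risk}}

Take two admissible pairs $(\theta_0,S_0)$ and $(\theta_1,S_1)$, with regression functions $F_0,F_1$. Put $D=\sup_{E\in\cT}|\int_E(F_0-F_1)\,d\gamma|$. We claim that
\begin{equation}\label{eq:modulus}
\|\theta_0-\theta_1\|\le A(D+\xi).
\end{equation}
The left side is at most $2$, so we may assume $D,\xi\le10^{-3}$. Choose $B_0,B_1$ as in Definition~\ref{def:inner}. Then
\[
\int_{B_0\setminus B_1}F_0\,d\gamma\le D+\gamma(S_1\setminus B_1)\le0.003.
\]
On $S_0$ we have $F_0\ge\sigma(-2)>1/9$, outside a set of probability $0.046$. Hence
\[
\gamma(B_0\cap B_1)\ge0.25-0.002-0.046-9(0.003)>1/6.
\]
Let $E=B_0\cap B_1\cap\{x^\top(\theta_0-\theta_1)>0\}$. Since $\sigma_{\theta_0}\le F_0+\I_{S_0^c}$ and $\sigma_{\theta_1}\ge F_1$,
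\[
\int_E(\sigma_{\theta_0}-\sigma_{\theta_1})\,d\gamma\le D+\gamma(B_0\setminus S_0)\le D+\xi.
\]
Exchange the indices, add the two inequalities, and apply~\eqref{eq:sep}. This proves~\eqref{eq:modulus}.

For the true and fitted pairs, $D\le2D_n(\theta^*,S^*)+1/n$. The class $\cT$ has VC dimension at most $A(V+d)$, so~\eqref{eq:vc} finishes the proof.\qed

\section{Proofs of theorems}

Both lower bounds use the following form of Le Cam's method. Attach a prior on Borel regions to each of $\theta=-\eps e_1$ and $\theta=\eps e_1$, where $\eps\le1$. Suppose that each prior gives $\cS_d$ probability at least $1-\eta$, and that the two marginal laws of the sample are within total variation $\eta$. Then
\begin{equation}\label{eq:lecam}
R_1(n,d)\ge\eps(1-3\eta).
\end{equation}
Indeed, after conditioning both priors on $\cS_d$ the distance is at most $3\eta$, and $\|\hat\theta-\eps e_1\|+\|\hat\theta+\eps e_1\|\ge2\eps$.

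Both constructions start from a set
\begin{equation}\label{eq:base}
S_0=\{x:0<x_1<1,\ \|x'\|>\sqrt s/2\},
\end{equation}
where $x'$ is a block of $s$ or $s+1$ coordinates other than $x_1$. We write $\omega(x)=x'/\|x'\|$. The normal density is at most $0.4$ and every chi density is at most $1$, so $\gamma(\partial_hS_0)\le4h$. Also $\gamma(S_0)\to\Phi(1)-1/2>0.34$ as $s\to\infty$. If $S\subseteq S_0$ and $x\in\partial_hS\setminus\partial_hS_0$, then the closed ball of radius $h$ about $x$ lies in the open set $S_0$. Finally, we use the identity $\sigma(t)=e^t\sigma(-t)$.

\subsection{Proof of Theorem~\ref{thm:low}}

Write $\ell=\log n$. All limits are uniform in $d$. We have $d\log q=\ell-\frac d2\log d$ and $0\le\Psi-(d\log q)_+\le d$. Thus $\Psi=(1+o(1))\ell$ when $d<\ell^{0.9}$. For larger $d$, either $q\ge1$ and $\Psi\ge d\log2$, or $q<1$ and $\Psi\ge dq/2=\frac12(de^{2\ell/d})^{1/2}$. In all cases,
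\begin{equation}\label{eq:psi}
\Psi\ge\sqrt{\ell/2}\quad\text{for large }n.
\end{equation}

\medskip\noindent\textbf{Step 1: The upper bounds.}

Propositions~\ref{prop:sphere} and~\ref{prop:risk} give, for every $k\ge1$,
\begin{equation}\label{eq:upper}
R_1(n,d)\le A\exp\bigl(-c\sqrt{k+k^2/d}\bigr)+A\Bigl\{\tfrac1n\tbinom{d+k}d\Bigr\}^{1/2}.
\end{equation}
Take $k=\lceil b\sqrt d\,\Psi\rceil$ for a constant $b>0$. The first term is at most $Ae^{-cb\Psi}$. Put $w=n^{1/d}\ge\max(e,q)$ and $u=k/d$. For large $n$ we have $u\le2bw\log(1+q)/q$. Considering $u\le1/4$ and $u>1/4$ separately,
\[
\tbinom{d+k}d^{1/d}\le(1+u)(1+1/u)^u\le\max(2,14u).
\]
Therefore
\[
\Bigl\{\tfrac1n\tbinom{d+k}d\Bigr\}^{1/d}\le\max\Bigl\{\frac2w,\ \frac{28b\log(1+q)}q\Bigr\}.
\]
For (i), take $b=1/28$. Since $2/w\le(1+w)^{-1/5}$ for $w\ge e$ and $\log(1+q)\le q/\sqrt{1+q}$, the maximum is at most $(1+q)^{-1/5}$. Thus $R_1\le Ae^{-c\Psi}$, and~\eqref{eq:psi} absorbs the factor $A$. For (ii), take $b$ with $cb\ge1$. The maximum is then at most $(1+q)^{-1+o(1)}$, so $R_1\le e^{-(1/2-o(1))\Psi}$.

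\medskip\noindent\textbf{Step 2: Parameters for the lower bounds.}

Suppose first that $d<\ell^{0.9}$. Take $S=\R^d$ and $\eps=n^{-1/2}/2$. The Kullback--Leibler divergence between the two samples is at most $n\eps^2/2$. Pinsker's inequality and~\eqref{eq:lecam} give $R_1\ge n^{-1/2}/8$, which proves both lower bounds in this range.

Now let $\ell^{0.9}\le d\le\ell$. Put $r=\lceil\ell^{3/4}\rceil$ and $s=d-r-2$, and split $x=(x_1,x',x'')\in\R\times\R^{s+1}\times\R^r$. Then $s/d\to1$. Since $\ell(d-s)/(sd)\to0$, the number $q_s=n^{1/s}/\sqrt s$ satisfies $q_s/q\to1$.

Let $v(t)$ be the $\nu$-measure of a cap of geodesic radius $t$ in the $s$-dimensional sphere. It is proportional to $\int_0^t\sin^{s-1}\phi\,d\phi$, so $v(t)/t^s$ is nonincreasing. Its limit at zero is at most one, because a hemisphere projects onto the unit ball. Hence $(t/\pi)^s\le v(t)\le t^s$ for $t\le\pi$. Define
\[
\alpha=\max(n^{-1/s},s^{-1/2}),\quad v=v(\alpha),\quad z_*=(n\alpha^s)^{-1/2},\quad\Gamma=\Bigl(1+\frac1{\alpha\sqrt s}\Bigr)^s,\quad\eps=e^{-\ell^{1/3}}\frac{z_*}\Gamma.
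\]
Then $z_*\le1$, $nvz_*^2\le1$ and $1/v\le\pi^sn\le n^3$. Moreover,
\[
\log(1/\eps)=\ell^{1/3}+\tfrac s2(\log q_s)_++s\log\{1+\min(1,q_s)\}.
\]
By~\eqref{eq:psi}, this is at most $A\Psi$, and it equals $(1/2+o(1))\Psi$ when $q\to\infty$. It remains to construct priors for~\eqref{eq:lecam} with $\eta\to0$.

\medskip\noindent\textbf{Step 3: The priors.}

Let $K=\lceil\ell\rceil$. Markov's inequality for polynomials states that $|P'(0)|\le(2K^2/z_*)\max_{[0,z_*]}|P|$ when $\deg P\le K$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\Lambda=\Lambda^+-\Lambda^-$ on $[0,z_*]$ with
\begin{equation}\label{eq:moments}
\|\Lambda\|\le2K^2/z_*,\qquad\int z^j\,d\Lambda=\I(j=1)\quad\text{for }0\le j\le K.
\end{equation}
For $t\in[0,\eps]$, let $\cN_t$ be a Poisson process of pairs $(u,z)$, with $u$ on the sphere and $z\in[0,z_*]$, with intensity
\[
v^{-1}\,\nu\otimes\{t\Lambda^++(\eps-t)\Lambda^-\}.
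\]
Write $C_u$ for the cap of radius $\alpha$ about $u$, and for $x\in S_0$ put
\[
\Pi(x)=\prod_{(u,z)\in\cN_t}\bigl\{1-zx_1\I(\omega(x)\in C_u)\bigr\}.
\]
Partition $\R^r$ by a grid of cubes of side $\rho=e^{-\ell^{1/3}/2}$. Give the cubes independent uniform variables on $(0,1)$, and let $U(x'')$ be the variable of the cube containing $x''$. The random region is
\[
S=\{x\in S_0:U(x'')<\Pi(x)\}.
\]
We use $t=0$ with $\theta=-\eps e_1$, and $t=\eps$ with $\theta=\eps e_1$.

\medskip\noindent\textbf{Step 4: The regions are admissible.}

Let $N$ be the number of points of $\cN_t$. Then
\begin{equation}\label{eq:count}
\E[Nv]\le\eps\|\Lambda\|\le2K^2e^{-\ell^{1/3}}/\Gamma.
\end{equation}
Let $h\le1/10$ and $x\in\partial_hS\setminus\partial_hS_0$. On the ball of radius $h$ about $x$, the direction $\omega$ moves by an angle of at most $\beta=\pi h/\sqrt s$. At least one of the following holds.
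\begin{enumerate}
\item[(a)] $\omega(x)$ is within $\beta$ of the rim of one of the $N$ caps.
\item[(b)] $\omega(x)$ lies in one of the caps, and $x''$ is within $h$ of a wall of the grid.
\item[(c)] $\omega(x)$ lies in one of the caps, and $x_1$ is within $h$ of a solution $\tau\in(0,1)$ of $\Pi(\tau,x',x'')=U(x'')$.
\end{enumerate}
Indeed, if (a) fails, the same caps are active throughout a neighbourhood of the ball. There is at least one, since otherwise that neighbourhood lies in $S$. If (b) also fails, $U$ is constant there, so membership in $S$ depends only on the first coordinate, and (c) follows. The solution $\tau$ is unique, because $\Pi$ is either identically one or strictly decreasing in $x_1$.

We have $\beta/\alpha\le\pi h<1$ and $\beta/\alpha\le1/(\alpha\sqrt s)$. By the monotonicity of $v(t)/t^s$, event (a) has probability at most
\[
Nv\{(1+\beta/\alpha)^s-(1-\beta/\alpha)^s\}\le7s\Gamma h\,Nv.
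\]
A standard normal variable is within $h$ of $\rho\mathbb Z$ with probability at most $2h(1/\rho+0.4)\le4h/\rho$. The three blocks of coordinates are independent, so (b) and (c) have probabilities at most $4rhNv/\rho$ and $hNv$. Thus, simultaneously for all $h\le1/10$,
\[
\gamma(\partial_hS)\le h\{4+Nv(7s\Gamma+4r/\rho+1)\},\qquad\gamma(S)\ge\gamma(S_0)-Nv.
\]
By~\eqref{eq:count}, the terms containing $Nv$ tend to zero in mean. Hence $\P(S\in\cS_d)\to1$ under both priors.

\medskip\noindent\textbf{Step 5: The samples are indistinguishable.}

The points $X_i''$ lie in distinct cubes, except with probability $n^2\rho^r\le\exp(2\ell-\ell^{13/12}/2)\to0$. For such a design, given $\cN_t$ with $t\in\{0,\eps\}$, the $Y_i$ are independent with success probabilities
\[
p_i=\I_{S_0}(X_i)\,\sigma(-\eps X_{i1})\,e^{tX_{i1}}\,\Pi(X_i).
\]
Use this formula for every design and every $t\in[0,\eps]$, and note that $p_i\le\sigma(1)<3/4$. Let $F$ be the corresponding product law on $\{0,1\}^n$, and let $Q_t$ be its average over $\cN_t$. It suffices to show that $\E_X\|Q_\eps-Q_0\|_1\to0$.

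Adding a point $(u,z)$ to $\cN_t$ multiplies $p_i$ by $1-zg_i(u)$, where $g_i(u)=X_{i1}\I(X_i\in S_0,\ \omega(X_i)\in C_u)\in[0,1]$. It changes $F$ into
\[
F(y)\prod_i\{1-zg_i(u)\zeta_i(y)\}=:\sum_{j=0}^nz^jF_{u,j}(y),\qquad\zeta_i(y)=\frac{y_i-p_i}{1-p_i}.
\]
The derivative of $Q_t$ has two parts. The first comes from the factors $e^{tX_{i1}}$. Since $\int g_i\,d\nu=vX_{i1}\I_{S_0}(X_i)$, it is the Poisson average of
\[
\sum_iX_{i1}p_i\frac{\partial F}{\partial p_i}=-\frac1v\int F_{u,1}\,d\nu(u).
\]
The second comes from the intensity. For a bounded functional $\varphi$ and finite intensities $\mu_0+t\mu$, the derivative of $\E\varphi(\cN_t)$ is $\int\E[\varphi(\cN_t+\delta_w)-\varphi(\cN_t)]\,d\mu(w)$ \citep[Chapter~19]{lp}. Here $\mu=v^{-1}\nu\otimes\Lambda$. By~\eqref{eq:moments}, the term $j=1$ cancels the first part, and the terms $2\le j\le K$ vanish. Therefore
\[
\frac{dQ_t}{dt}=\frac1v\sum_{j>K}\Bigl(\int z^j\,d\Lambda\Bigr)\int\E_{\cN_t}F_{u,j}\,d\nu(u).
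\]
Under $F$, the $\zeta_i$ are independent and centred, with variances $p_i/(1-p_i)\le3$. Let $n_u\sim\mathrm{Bin}(n,v)$ count the sites with direction in $C_u$. Orthogonality gives $\|F_{u,j}\|_1^2\le3^j\binom{n_u}j$, and $\E\binom{n_u}j\le(nv)^j/j!$. Using $nvz_*^2\le1$, $1/v\le n^3$ and~\eqref{eq:count}, we obtain for large $n$
\[
\E_X\|Q_\eps-Q_0\|_1\le\frac{\eps\|\Lambda\|}v\sum_{j>K}\Bigl(\frac{3^j}{j!}\Bigr)^{1/2}\le n^3\exp\{-(1/2-o(1))\ell\log\ell\}\to0.
\]
By~\eqref{eq:lecam}, $R_1\ge(1-o(1))\eps$. This proves (i) and (ii).

Finally, let $d=(\kappa+o(1))\ell/\log\ell$. Then $d\log q=(1-\kappa/2+o(1))\ell$ and $\Psi=((1-\kappa/2)_++o(1))\ell$. If $\kappa<2$, then $q\to\infty$ and (ii) applies. If $\kappa\ge2$, then $\Psi=o(\ell)$ and (i) applies.\qed

\subsection{Proof of Theorem~\ref{thm:high}}

Part (i) follows from Propositions~\ref{prop:composite} and~\ref{prop:risk}. For part (ii), note that $d\to\infty$.

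\medskip\noindent\textbf{Step 1: The priors.}

Put $s=d-1$ and $x=(x_1,x')$, and take $S_0$ from~\eqref{eq:base}. Let $T$ be a tensor of order $k$ on $\R^s$ with independent standard normal entries, and let $G(y)=\langle T,y^{\otimes k}\rangle$. Define
\[
b=12\sqrt k,\qquad\eps=-\log\Phi(b),\qquad\psi(g)=\min\{1,-\eps^{-1}\log\Phi(g)\}.
\]
Then $1\ge\eps\ge1-\Phi(b)\ge e^{-Ak}$. The function $\psi$ equals one on $(-\infty,b]$. By the Mills ratio bound $\Phi'(b)/(1-\Phi(b))\le b+1/b$, it is $4b$-Lipschitz. We pair $\theta=-\eps e_1$ with $S_0$, which is in $\cS_d$ for large $d$. We pair $\theta=\eps e_1$ with
\[
S=\{x\in S_0:x_1<\psi(G(\omega(x)))\}.
\]

\medskip\noindent\textbf{Step 2: The samples are indistinguishable.}

Given the design, the values $G(\omega(X_i))$ are jointly normal with covariance $\Sigma_{ij}=\langle\omega(X_i),\omega(X_j)\rangle^k$. We have $\E\|\Sigma-I\|_F^2\le n^2(2k-1)!!/s^k\to0$. When $\|\Sigma-I\|_F\le1/2$, the Kullback--Leibler divergence of $N(0,\Sigma)$ from $N(0,I)$ is at most $\|\Sigma-I\|_F^2$. At a cost of $o(1)$ in total variation, we may therefore replace these values by independent standard normal variables.

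For a standard normal $Z$ and $0<x_1<1$, we have $\P(\psi(Z)>x_1)=e^{-\eps x_1}$. After the replacement, the outcomes are thus independent with success probabilities
\[
\I_{S_0}(X_i)\,\sigma(\eps X_{i1})\,e^{-\eps X_{i1}}=\I_{S_0}(X_i)\,\sigma(-\eps X_{i1}).
\]
This is their law under $(-\eps e_1,S_0)$.

\medskip\noindent\textbf{Step 3: The region is admissible.}

For a unit vector $\omega$, put $M(\omega)=4s^{-1/2}\sup\{\|\nabla G(y)\|:\|y-\omega\|\le s^{-1/2}\}$. Let $h\le1/10$ and $x\in\partial_hS\setminus\partial_hS_0$. Some $y\in S_0$ within distance $h$ of $x$ satisfies $y_1=\psi(G(\omega(y)))$. Since $y_1<1$, we have $G(\omega(y))>b$. Also $\|\omega(x)-\omega(y)\|\le4h/\sqrt s$, so the two values of $G$ differ by at most $hM(\omega(x))$. Hence, at $\omega=\omega(x)$,
\[
G+M\ge b,\qquad|x_1-\psi(G)|\le h(1+4bM).
\]
Integrating first over $x_1$, we get, simultaneously for all $h\le1/10$,
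\[
\gamma(\partial_hS)\le h(4+W),\qquad W:=\int(1+4bM)\,\I(G+M\ge b)\,d\nu.
\]
Moreover, $\gamma(S_0\setminus S)\le\nu(G>b)\le W$.

By rotation invariance we may compute $\E W$ at the first coordinate vector. There the entries of $\nabla G$ are independent and normal, one with variance $k^2$ and the others with variance $k$. Thus $\|\nabla G\|/\sqrt s\to\sqrt k$ in $L^2$. On the ball of radius two, $\|\nabla^2G\|_{\rm op}\le A_k\|T\|_*$, where $\|T\|_*$ is the supremum of $\langle T,u_1\otimes\dots\otimes u_k\rangle$ over unit vectors. Restricting each $u_j$ to a $1/(2k)$-net loses at most a factor of two and leaves $e^{A_ks}$ standard normal variables. Therefore $\E\|T\|_*^2\le A_ks$.

It follows that $M$ differs from $4\|\nabla G\|/\sqrt s$ by at most $A_k\|T\|_*/s$, so $M\to4\sqrt k$ in $L^2$. By the Cauchy--Schwarz inequality,
\[
\limsup\E W\le(1+192k)\{1-\Phi(8\sqrt k)\}^{1/2}\le193k\,e^{-16k}<10^{-4}.
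\]
For large $d$ we thus have $W\le0.01$ with probability at least $0.99$, and in that case $S\in\cS_d$. Now~\eqref{eq:lecam} gives $\liminf R_1\ge0.97\eps$, which proves (ii).

\medskip\noindent\textbf{Step 4: The number of sites.}

Let $\eps$ now denote a small target accuracy. In (i), choose $k$ of order $\log(1/\eps)$ so that the first term is at most $\eps/2$. Then $N(d,\eps)\le A_kd^k/\eps^2$. In (ii), choose the largest $k$ with $e^{-Ak}>\eps$, which is also of order $\log(1/\eps)$. Then $R_1(\lfloor d^{k/3}\rfloor,d)>\eps$ for large $d$, so $N(d,\eps)>d^{k/3}$.\qed

\subsection{Proof of Corollary~\ref{cor:all}}

For (i), if $\log d=o(\log n)$, then $d^k/n\to0$ for every $k$, and Theorem~\ref{thm:high}(i) gives $R_1\to0$. Otherwise $d\ge n^a$ along a subsequence for some $a>0$, and Theorem~\ref{thm:high}(ii) applies with $k>2/a$.

For (ii), use $k=\lfloor1/(2a)\rfloor$ in Theorem~\ref{thm:high}(i) and $k=\lceil3/a\rceil$ in Theorem~\ref{thm:high}(ii).

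For (iii), monotonicity in $d$ and Theorem~\ref{thm:low}(i) give $R_1(n,d)\ge R_1(n,\lfloor\log n\rfloor)\ge e^{-A\sqrt{\log n}}$. Inequality~\eqref{eq:upper} holds for all $d\ge2$. Apply it with $k=\lfloor\log n/(2\log(d+1))\rfloor=(\log n)^{1-o(1)}$. Since $\binom{d+k}d\le(d+1)^k\le\sqrt n$, we get $R_1\le Ae^{-c\sqrt k}+An^{-1/4}$.\qed

\end{document}
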